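\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{Lem}{Lemma}
\newtheorem{Con}{Condition}
\newtheorem{Mth}{Theorem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\TV}{\operatorname{TV}}

\title{The minimum signal for safe transfer of edges\\ in tensor Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Transfer learning can recover edges of a tensor Gaussian graphical model that are too weak to be seen in the target sample, provided that the auxiliary domains are known to be informative. We ask how much of this gain survives if the proportion of false edges must stay below $\alpha$ whatever the auxiliary domains are. For a graph with $d$ nodes, $m$ edges and degree $s$, a target sample with $\nu$ fibers, and a large auxiliary sample, we show that the minimum signal has order
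\[
\nu^{-1/2}m^{-1/(4r)}+\nu^{-1}\sqrt{sd/m}.
\]
Here $r$ is the least integer with $\alpha T_r(1/\eta)^2>1$, $T_r$ is the Chebyshev polynomial, and $\eta$ is the entrywise discrepancy between the domains relative to the weakest edge. The exponent is thus a step function of $\alpha$ and $\eta$, and our bounds match up to constants away from its jumps. Above the threshold, an explicit procedure recovers the graph exactly. Below it, no valid procedure is guaranteed to find even a small fixed fraction of the edges.
\end{abstract}

\section{Introduction}

Brain imaging and multi-tissue studies produce tensor data, and tensor Gaussian graphical models (GGMs) describe conditional dependence along each mode \citep{he14,lyu20}. A single site often has few subjects, so it is tempting to borrow a network from a larger site. Yet each reported edge is a claim about the target population, and the two populations may differ.

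Transfer learning for GGMs was developed by \citet{li23}, who compare domains through a divergence matrix. \citet{ren22} extend this approach to tensors and make two further points. First, informative auxiliary domains weaken the minimum signal condition for graph recovery. The target sample alone, with $\nu$ fibers of dimension $d$, requires edges of size $\sqrt{\log d/\nu}$, and transfer can replace $\nu$ by the much larger auxiliary sample size. Second, a model selection step protects against non-informative domains. That protection concerns estimation error, however, and does not cover the selected edges. This suggests a question: \emph{how far can the minimum signal be lowered if most selected edges must be real even when no auxiliary domain is informative?}

The existing guarantees that we know of operate at the resolution of the target sample. The false discovery rate procedure of \citet{li23} tests entries individually, with standard errors of order $\nu^{-1/2}$. The recent method of \citet{yang26} recovers the graph and guards against incompatible domains, but assumes edges of size $\sqrt{\log d/\nu}$. Other related work treats minimax estimation of the precision matrix \citep{zhao24}, the cost of adaptation and of honest inference under transfer \citep{chak26,meng26}, and knockoff selection with external data \citep{li22k}. When the signal is $o(\nu^{-1/2})$, the target sample cannot confirm any single edge, so one might expect that nothing can be gained.

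In this paper we show that the gain can be polynomial, and we determine its order. Call a procedure \emph{safe} if, with high probability, its false discovery proportion is at most $\alpha$ for arbitrary auxiliary data. With one auxiliary domain of $\nu_1\geqslant\nu$ fibers, the minimum signal for safe recovery of a graph with $m$ edges and degree $s$ is
\begin{equation}\label{main}
\theta^*\asymp\sqrt{\frac{\log d}{\nu_1}}+\frac{1}{\sqrt{\nu}\,m^{1/(4r)}}+\frac1\nu\sqrt{\frac{sd}{m}},
\end{equation}
under the conditions of Section \ref{sec:theory}. The first term is needed even for a trusted domain. The other two are the price of safety.

The result has three main features. First, when $m\asymp sd$ and the auxiliary sample is large, edges of size $\theta$ can be transferred safely with $\nu\asymp\theta^{-2}m^{-1/(2r)}+\theta^{-1}$ target fibers, whereas learning them takes $\theta^{-2}\log d$. Larger graphs therefore need less target data. Second, the integer $r$ depends on constants that ordinarily do not affect rates. At $\alpha=0.1$, raising the relative discrepancy between the domains from $31\%$ to $32\%$ changes the optimal factor $m^{-1/4}$ to $m^{-1/8}$. Third, safety requires no sparsity of the target, and when $m\asymp sd$, assuming sparsity would not improve the threshold.

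We use several ideas from elsewhere. That verifying can be cheaper than learning is the theme of \citet{gold21}, and \citet{bhat24} study Gaussian distribution learning with imperfect advice. For independent observations, counting non-null effects without locating them is studied by \citet{carp19} and \citet{bren20}, and tolerant testing by \citet{kania25}. The duality between polynomials and moment matching comes from functional estimation \citep{lep99,cai11,wu19}, where the exponent $1/(4r)$ is familiar from the $\ell_{2r}$-norm. Our least favorable edge weights follow the extrapolation design of \citet{hoel64}. Perturbing an entry through hidden common neighbors follows \citet{rszz15}. Our contribution is the threshold \eqref{main}, with the certificate and the lower bounds that establish it.

Section 2 gives the setting, Section 3 the procedure, and Section 4 the upper and lower bounds. Section 5 discusses limitations. The proofs are in the Supporting Information at the end.

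\section{Preliminaries}

\subsection{Notations}

For a matrix $A$ with columns $A_{(j)}$, let $\|A\|_{u,\infty}=\max_j\|A_{(j)}\|_u$. Let $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ be the spectral, Frobenius and entrywise maximum norms, and let $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. For symmetric $A$ and a pair $e=\{i,j\}$ with $i\ne j$, write $A_e=A_{ij}$. A set $E$ of pairs has cardinality $|E|$, degrees $\deg_E(i)$ and maximum degree $s(E)$. The Chebyshev polynomial $T_r$ is defined by $T_r(\cos x)=\cos rx$. Constants may depend on the fixed parameters $\alpha,\delta,\eta,\kappa,K$ below, and in the lower bounds also on $\beta$ and $h$. They never depend on dimensions, sample sizes, $m$, $s$ or $\theta$.

\subsection{Tensor GGMs}

The target sample consists of $n$ independent tensors with distribution $\mathrm{TN}(0;\Sigma_1,\ldots,\Sigma_M)$, meaning that their vectorizations are $N(0,\Sigma_M\otimes\cdots\otimes\Sigma_1)$. We study the graph of one mode, say the first. Let $d$ be its dimension and $q$ the product of the other dimensions. Put $\Sigma=\Sigma_1$ and $\Psi=\Sigma_M\otimes\cdots\otimes\Sigma_2$, and fix the scale by $\operatorname{tr}\Psi=q$. The precision matrix is $\Omega=\Sigma^{-1}$, the graph is $S=\{e:\Omega_e\neq0\}$, and the number of fibers is $\nu=nq$. Vector data correspond to $q=1$.

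Let $X_i\in\R^{d\times q}$ be the mode-1 matricizations. Diagonalizing $\Psi$ shows that the sample covariance has the form
\begin{equation}\label{rep}
\frac1\nu\sum_{i=1}^nX_iX_i^\top=\frac1\nu\sum_{t=1}^{\nu}\psi_t\,y_ty_t^\top,\qquad 0<\psi_t\leqslant\|\Psi\|,\quad\sum_t\psi_t=\nu,
\end{equation}
with independent $y_t\sim N(0,\Sigma)$.

There are also $K$ auxiliary samples, independent of the target sample. When the $k$-th is tensor normal, we define $\Sigma^{(k)},\Omega^{(k)},\Psi^{(k)}$ and $\nu_k$ in the same way. Its other modes need not resemble those of the target, even in dimension. Its divergence matrix is $\Delta^{(k)}=\Omega\Sigma^{(k)}-I$.

\subsection{Safe procedures}

Fix a known $\kappa\geqslant2$. Call the target \emph{regular} if $\|\Sigma\|$, $\|\Omega\|$ and $\|\Psi\|$ are at most $\kappa$. The false discovery proportion of a set of pairs is $\FDP(E)=|E\setminus S|/(|E|\vee1)$. Given $\alpha,\delta\in(0,1)$, a procedure $\widehat S$ is \emph{safe} if
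\[
\PP\{\FDP(\widehat S)>\alpha\}\leqslant\delta
\]
for every regular target and every distribution of the auxiliary data. Its false discovery rate is then at most $\alpha+\delta$.

\section{Proposed method}

An auxiliary domain proposes a symmetric matrix $\Theta$ and a nonempty list $E$ of pairs such that
\begin{equation}\label{cand}
\|\Theta\|\leqslant\kappa,\qquad |\Theta_e|\geqslant\tau>0\quad(e\in E).
\end{equation}
We bound $\FDP(E)$ by a polynomial in $\Sigma$, which the target sample can estimate without bias.

\subsection{Reversed divergence matrix}

Let $D=\Sigma\Theta-I$. Its transpose is the divergence matrix with the roles of the two domains exchanged, and it is linear in $\Sigma$. Expanding $D^\top\Omega D$ gives
\begin{equation}\label{ident}
\Omega=(2\Theta-\Theta\Sigma\Theta)+D^\top\Omega D .
\end{equation}
The first term is the population form of the usual debiased estimator \citep{jank15,li23}. We use
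\[
g_e=2-(\Theta\Sigma\Theta)_e/\Theta_e
\]
as a proxy for the ratio $\Omega_e/\Theta_e$. By \eqref{ident}, a listed edge can be false only if $g_e$ is near zero or a column of $D$ at one of its endpoints is large.

\subsection{Construction of the certificate}

Let $\eta\in[0,1)$ be the relative discrepancy that we wish to tolerate. Define
\begin{equation}\label{defr}
\eta_j=\frac{1}{\cosh\{j^{-1}\operatorname{arccosh}(\alpha^{-1/2})\}},\qquad r=\min\{j\geqslant1:\eta<\eta_j\}.
\end{equation}
The $\eta_j$ increase to one and satisfy $T_j(1/\eta_j)^{-2}=\alpha$. Put $\bar\eta=(\eta+\eta_r)/2$, $a=T_r(1/\bar\eta)^{-2}<\alpha$ and $\gamma=(\alpha-a)/3$. Consider
\[
f(x)=\left\{\frac{T_r((1-x)/\bar\eta)}{T_r(1/\bar\eta)}\right\}^2=\prod_{l=1}^{2r}\Big(1-\frac{x}{z_l}\Big),\qquad z_l=1-\bar\eta\cos\frac{(2l-1)\pi}{2r}.
\]
This polynomial is nonnegative, equals one at zero, and is at most $a$ on $[1-\bar\eta,1+\bar\eta]$. With $L=1\vee\max_{|x|\leqslant1}|f'(x)|$ and $w_i=\deg_E(i)/(2\tau|E|)$, set
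\[
F=\frac1{|E|}\sum_{e\in E}f(g_e),\qquad H=\sum_{i=1}^dw_i\|D_{(i)}\|_2^2,\qquad \Phi=F+L\kappa H.
\]

\begin{Lem}\label{lem:cert}
If the target is regular and \eqref{cand} holds, then $\FDP(E)\leqslant\Phi$.
\end{Lem}

To estimate $\Phi$, suppose that $n\geqslant2r$ and form $2r$ disjoint folds of $\lfloor n/(2r)\rfloor$ target tensors. Let $\widehat\Sigma_l$ be the sample covariance of fold $l$. Define $\widehat g^{\,l}_e$ and $\widehat D^l$ by substituting $\widehat\Sigma_l$ for $\Sigma$, and set
\[
\widehat F=\frac1{|E|}\sum_{e\in E}\prod_{l=1}^{2r}\Big(1-\frac{\widehat g^{\,l}_e}{z_l}\Big),\qquad
\widehat H=\sum_{i=1}^dw_i(\widehat D^1_{(i)})^\top\widehat D^2_{(i)},\qquad
\widehat\Phi=\widehat F+L\kappa\widehat H.
\]
The accuracy of this estimate is governed by
\[
\rho(m,s)=\frac{1}{\sqrt\nu\,m^{1/(4r)}}+\frac1\nu\sqrt{\frac{sd}{m}}.
\]

\begin{Lem}\label{lem:var}
Let the target be regular, let $(\Theta,E)$ be fixed and satisfy \eqref{cand}, and suppose that $\varepsilon=\rho(|E|,s(E))/\tau\leqslant1$. Then $\E\widehat\Phi=\Phi$ and $\Var\widehat\Phi\leqslant C_0\,\varepsilon(1+\Phi)^2$ for a constant $C_0$.
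\end{Lem}

Lemma \ref{lem:var} does not require $\Theta$ to be close to $\Omega$. A poor candidate can inflate the variance only by also inflating the mean, which is what makes the procedure safe.

\subsection{Computing algorithm}

Let $C_1=1\vee\{8KC_0/(\gamma^2\delta)\}$ and choose a threshold $\tau>0$.

{\it Step 1}. For each $k$, compute the auxiliary sample covariance $\widehat\Sigma^{(k)}$ and
\[
\widehat\Theta_k\in\arg\min\big\{\|\widehat\Sigma^{(k)}A-I\|_{\max}:A=A^\top,\ \|A\|_{1,\infty}\leqslant\kappa\big\},\qquad E_k=\{e:|(\widehat\Theta_k)_e|\geqslant\tau\}.
\]

{\it Step 2}. For each nonempty $E_k$, compute $\widehat\Phi$ from $(\widehat\Theta_k,E_k)$. Certify $E_k$ if
\[
\tau\geqslant C_1\rho(|E_k|,s(E_k))\qquad\text{and}\qquad\widehat\Phi\leqslant\alpha-\gamma .
\]

{\it Step 3}. Let $\widehat S$ be a largest certified list, or the empty set if none is certified.

Step 1 is a linear program, a variant of CLIME \citep{clime}. Step 2 takes $O(r)$ matrix products per domain. The other modes are never estimated. Safety is unaffected if Step 1 is replaced by any other rule that produces $K$ candidates satisfying \eqref{cand} from the auxiliary data, for example by pooling domains.

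\section{Statistical properties}\label{sec:theory}

The following conditions describe when recovery is expected. Neither is needed for safety.

\begin{Con}\label{con:graph}
The target is regular, $|S|\geqslant m\geqslant1$, and $s(S)\leqslant s$.
\end{Con}

\begin{Con}\label{con:inf}
Domain $k$ is tensor normal, with $\|\Sigma^{(k)}\|$, $\|\Psi^{(k)}\|$ and $\|\Omega^{(k)}\|_{1,\infty}$ at most $\kappa$. Moreover,
\[
\|\Delta^{(k)}\|_{1,\infty}+\|(\Delta^{(k)})^\top\|_{1,\infty}\leqslant h,\qquad
\min_{e\in S}|\Omega^{(k)}_e|\geqslant\theta,\qquad
\|\Omega-\Omega^{(k)}\|_{\max}\leqslant\eta\theta .
\]
\end{Con}

The first inequality in the display is the definition of an informative domain in \citet{ren22}, imposed on one mode only. The other two play the roles of their minimum signal and max-norm conditions, with the ratio $\eta$ made explicit. They imply that every target edge has size at least $(1-\eta)\theta$. For a trusted domain, the value of $\eta\in[0,1)$ affects only constants.

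\subsection{Arbitrary auxiliary domains}

\begin{Mth}\label{thm:safe}
If $n\geqslant2r$, the proposed procedure is safe for every $\tau>0$.
\end{Mth}

A poor choice of $\tau$ or $\eta$ can therefore cost power, but not validity.

\subsection{At least one informative auxiliary domain}

\begin{Mth}\label{thm:upper}
There are constants $h_0,C_2>0$ with the following property. Suppose that $n\geqslant2r$, Condition \ref{con:graph} holds, and some domain $k$ satisfies Condition \ref{con:inf} with $h\leqslant h_0$ and
\[
\theta\geqslant C_2\left\{\sqrt{\log d/\nu_k}+\rho(m,s)\right\}.
\]
Take $\tau=(1+\eta)\theta/2$. Then, with probability at least $1-\delta$, the list $E_k$ equals $S$ and is certified. In particular, $\PP(\widehat S=S)\geqslant1-\delta$ when $K=1$. For general $K$,
\[
\PP\big\{|\widehat S\cap S|\geqslant(1-\alpha)|S|\big\}\geqslant1-2\delta .
\]
\end{Mth}

\begin{Rem}
The target sample need not permit consistent estimation of $\Omega$. For a chain graph with a fixed signal $\theta$ and a large auxiliary sample, a bounded number of target fibers suffices as $d\to\infty$.
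\end{Rem}

\subsection{Minimax lower bounds}

\begin{Mth}\label{thm:lower}
Let $\alpha<1/3$, $\beta\in(0,1)$, $h>0$ and $\eta\notin\{\eta_1,\eta_2,\ldots\}$. There are constants $c,m_0>0$ such that the following holds whenever
\[
m\geqslant m_0,\qquad s^2\leqslant m\leqslant csd,\qquad 0<s\theta\leqslant c.
\]
In each part, the stated inequality holds for some model that satisfies Condition \ref{con:graph} and in which every auxiliary domain satisfies Condition \ref{con:inf}.
\begin{itemize}
\item[(a)] If $\widehat S$ is safe and $\theta\leqslant c\rho(m,s)$, then $\PP(|\widehat S\cap S|\geqslant\beta|S|)\leqslant3\delta$, however large the auxiliary samples are.
\item[(b)] If $\theta\leqslant c\{\nu^{-1/2}m^{-1/(4r)}+\nu^{-1}\}$, the conclusion of (a) holds even if $\widehat S$ is safe only over regular targets with degree at most $2s+1$ and $\|\Omega\|_{1,\infty}\leqslant\kappa$.
\item[(c)] If $\theta\leqslant c\{\log d/(\nu+\sum_k\nu_k)\}^{1/2}$, then $\PP(\widehat S=S)\leqslant3\delta$ for any procedure $\widehat S$.
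\end{itemize}
\end{Mth}

In this range, with $K=1$, $\nu_1\geqslant\nu$, $n\geqslant2r$, $h\leqslant h_0$ and $\delta<1/4$, Theorems \ref{thm:safe}--\ref{thm:lower} establish \eqref{main}. Part (b) shows that sparsity of the target does not change the answer when $m\asymp sd$. Table \ref{tab} lists the first steps of the exponent.

\begin{table}[ht]
\centering
\caption{The jump points $\eta_r$. The second term of \eqref{main} carries the factor in the first column whose entry exceeds $\eta$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & $m^{-1/4}$ & $m^{-1/8}$ & $m^{-1/12}$ & $m^{-1/16}$\\
\hline
$\alpha=0.10$ & 0.316 & 0.693 & 0.841 & 0.905\\
$\alpha=0.05$ & 0.224 & 0.605 & 0.784 & 0.868\\
$\alpha=0.01$ & 0.100 & 0.426 & 0.649 & 0.773\\
\hline
\end{tabular}
\end{table}

The steps have a simple interpretation. At weak signals, the target sample reveals only the first few moments of the ratios $\Omega_e/\Theta_e$ over the list. If the ratios lie in $[1-\eta,1+\eta]$, then $2r$ moments exclude an atom at zero of mass greater than $T_r(1/\eta)^{-2}$. In the worst case they exclude no smaller atom, and one more moment does not help.

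\begin{Rem}
Some allowance for false edges is indispensable. Let the auxiliary graph be a matching of $m$ edges with weight $\theta\leqslant1/4$ and unit diagonal. Let the target either equal it or lack one uniformly chosen edge, with $\Psi=I$. The likelihood ratios of different edges are independent, so the $\chi^2$-divergence is at most $m^{-1}e^{C\nu\theta^2}$. With $\alpha=0$, safe exact recovery therefore requires $\theta\gtrsim\sqrt{\log m/\nu}$.

Similarly, if two auxiliary domains differ by one edge of size $o(\nu^{-1/2})$ and the target equals one of them, no procedure can tell which. This is why Theorem \ref{thm:upper} asserts $\widehat S=S$ only for $K=1$. For the same reason, exact recovery as in Theorem 4 of \citet{ren22} can reach such weak signals only under a further assumption on the non-informative domains.
\end{Rem}

\section{Discussion}

A target sample that cannot detect any single edge can still certify a transferred graph. The required signal has two parts. One is the cost of estimating enough moments of the listed edge weights. The other is the cost of excluding cancellation through unlisted neighbors.

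Several questions remain. At a jump $\eta=\eta_j$, our results only place the threshold between those of the two adjacent steps. When $m\ll sd$ and the target is known to be sparse, the last term of \eqref{main} may be improvable. The procedure uses a known spectral bound $\kappa$, and its power guarantee uses a threshold tuned to $\theta$. Finally, the constant $C_1$ comes from Chebyshev's inequality and is conservative. Applications would need a sharper calibration, and we have not studied numerical performance.

\appendix
\section*{Supporting Information}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
We have $f(x)+L|x|\geqslant1$ for all real $x$. This follows from the mean value theorem when $|x|\leqslant1$, and from $f\geqslant0$ otherwise. Put $R=D^\top\Omega D$. If $e\in E$ and $\Omega_e=0$, then \eqref{ident} gives $|g_e|\leqslant|R_e|/\tau$. Hence
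\[
|E\setminus S|\leqslant\sum_{e\in E}f(g_e)+\frac L\tau\sum_{e\in E}|R_e|.
\]
Since $|R_{ij}|\leqslant\kappa(\|D_{(i)}\|_2^2+\|D_{(j)}\|_2^2)/2$, the last term is at most $L\kappa|E|H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Unbiasedness follows from the independence of the folds. For $y\sim N(0,\Sigma)$ and any matrix $A$, we have $\Var(y^\top Ay)\leqslant2\kappa^2\|A\|_F^2$. Each fold has at least $\nu/(4r)$ fibers, so \eqref{rep} gives
\begin{equation}\label{lin}
\Var\langle A,\widehat\Sigma_l\rangle\leqslant C\|A\|_F^2/\nu .
\end{equation}
In this proof, write $m=|E|$, $s=s(E)$ and $\sigma^2=1/(\nu\tau^2)$. Then $\sigma^2m^{-1/(2r)}\leqslant\varepsilon^2$.

\emph{The term $\widehat F$.} The vectors $\xi^l=(\widehat g^{\,l}_e-g_e)_{e\in E}$ are independent and centered. By \eqref{cand} and \eqref{lin}, their common covariance matrix $\Gamma$ satisfies $\|\Gamma\|\leqslant C\sigma^2$. Expanding the product gives
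\[
\widehat F-F=\frac1m\sum_{\emptyset\ne J\subseteq\{1,\ldots,2r\}}\ \sum_{e\in E}b_{J,e}\prod_{l\in J}\xi_e^l,\qquad |b_{J,e}|\leqslant Cu_e^{2r-|J|},
\]
where $u_e=1+|g_e|$ and the $b_{J,e}$ are deterministic. Terms with different $J$ are uncorrelated. If $|J|=j$, the covariance matrix of $(\prod_{l\in J}\xi^l_e)_e$ is the $j$-th Hadamard power of $\Gamma$. This is a principal submatrix of $\Gamma^{\otimes j}$, so its norm is at most $\|\Gamma\|^j$. Thus
\begin{equation}\label{varF}
\Var\widehat F\leqslant C\sum_{j=1}^{2r}\frac{\sigma^{2j}}{m^2}\sum_{e\in E}u_e^{4r-2j}.
\end{equation}
Since $f$ is nonnegative and has degree exactly $2r$, we have $\sum_eu_e^{2r}\leqslant Cm(1+F)$.

For $r\leqslant j\leqslant2r$, we have $u_e^{4r-2j}\leqslant u_e^{2r}$. The $j$-th term of \eqref{varF} is then at most $C\sigma^{2j}(1+F)/m\leqslant C\varepsilon^{2j}(1+F)$. For $j<r$, we use $\sum_eu_e^{4r-2j}\leqslant(\sum_eu_e^{2r})^{2-j/r}$. The $j$-th term is then at most $C(\sigma^2m^{-1/r})^j(1+F)^2\leqslant C\varepsilon^{2j}(1+F)^2$. Hence $\Var\widehat F\leqslant C\varepsilon^2(1+F)^2$.

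\emph{The term $\widehat H$.} Let $W=\operatorname{diag}(w)$ and $N^l=\widehat D^l-D=(\widehat\Sigma_l-\Sigma)\Theta$. By \eqref{lin}, $\Var\langle A,N^l\rangle\leqslant C\|A\|_F^2/\nu$ for all $A$. The three terms in
\[
\widehat H-H=\langle DW,N^1\rangle+\langle DW,N^2\rangle+\langle N^1W,N^2\rangle
\]
are uncorrelated. Conditioning on $N^1$ in the last one, we obtain
\[
\Var\widehat H\leqslant\frac C\nu\big(\|DW\|_F^2+\E\|N^1W\|_F^2\big)\leqslant\frac{C\|w\|_2H}{\nu}+\frac{Cd\|w\|_2^2}{\nu^2}.
\]
Because $\sum_i\deg_E(i)^2\leqslant2ms$, we have $\sqrt d\,\|w\|_2/\nu\leqslant\varepsilon$. Therefore $\Var\widehat H\leqslant C\varepsilon(1+H)$. Combining the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Condition on the auxiliary data. Each nonempty candidate satisfies \eqref{cand}, because $\|A\|\leqslant\|A\|_{1,\infty}$ for symmetric $A$. Suppose that $\FDP(E_k)>\alpha$ and that $E_k$ meets the first requirement of Step 2. Then $\Phi>\alpha$ by Lemma \ref{lem:cert}, and $\varepsilon\leqslant1/C_1$. By Lemma \ref{lem:var},
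\[
\PP(\widehat\Phi\leqslant\alpha-\gamma)\leqslant\frac{C_0}{C_1}\Big(\frac{1+\Phi}{\Phi-\alpha+\gamma}\Big)^2\leqslant\frac{4C_0}{C_1\gamma^2}\leqslant\frac{\delta}{2K}.
\]
A union bound over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\Theta=\widehat\Theta_k$ and $\zeta=\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_{\max}$. The matrix $\Omega^{(k)}$ is feasible in Step 1, so $\|\widehat\Sigma^{(k)}\Theta-I\|_{\max}\leqslant\kappa\zeta$. It follows that $\|\Sigma^{(k)}\Theta-I\|_{\max}\leqslant2\kappa\zeta$ and $\|\Theta-\Omega^{(k)}\|_{\max}\leqslant2\kappa^2\zeta$.

Bernstein's inequality applied to \eqref{rep} gives $\PP(\zeta>t)\leqslant2d^2\exp(-\nu_kt^2/C)$ for $t\leqslant1$. Note also that $\theta\leqslant\kappa$. For any fixed $h_0<1$ and large enough $C_2$, the event
\[
\|\Theta-\Omega^{(k)}\|_{\max}\leqslant h_0\theta
\]
therefore has probability at least $1-\delta/2$. Condition on auxiliary data in this event.

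The off-diagonal entries of $\Omega^{(k)}$ have modulus at least $\theta$ on $S$ and at most $\eta\theta$ elsewhere. Hence $E_k=S$ if $h_0<(1-\eta)/2$. The first requirement of Step 2 holds if $C_2\geqslant2C_1$, because $\tau\geqslant\theta/2$ and $\rho(|S|,s(S))\leqslant\rho(m,s)$.

Next, $\Omega-\Omega^{(k)}=\Delta^{(k)}\Omega^{(k)}$ gives $\|\Omega-\Omega^{(k)}\|_{1,\infty}\leqslant h_0\kappa$. Also $\|\Theta-\Omega^{(k)}\|_{1,\infty}\leqslant2\kappa$. Using $\|x\|_2^2\leqslant\|x\|_1\|x\|_\infty$ and $D=\Sigma(\Theta-\Omega)$, we get
\[
\|D\|_{2,\infty}^2\leqslant2\kappa^2(2\kappa h_0\theta+\kappa h_0\theta)=6\kappa^3h_0\theta .
\]
Since $\sum_iw_i=1/\tau$, this yields $H\leqslant12\kappa^3h_0$. By \eqref{ident}, for every $e\in S$,
\[
|g_e-1|=\frac{|\Omega_e-\Theta_e-(D^\top\Omega D)_e|}{|\Theta_e|}\leqslant\frac{\eta+h_0+6\kappa^4h_0}{1-h_0}.
\]
Choose $h_0$ so small that this is at most $\bar\eta$ and that $12L\kappa^4h_0\leqslant\gamma$. Then $\Phi\leqslant a+\gamma=\alpha-2\gamma$. By Lemma \ref{lem:var},
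\[
\PP(\widehat\Phi>\alpha-\gamma)\leqslant4C_0/(C_1\gamma^2)\leqslant\delta/2,
\]
which proves the first assertion. When $S$ is certified, $|\widehat S|\geqslant|S|$. The last assertion then follows from Theorem \ref{thm:safe}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Throughout, the other modes have identity covariance, so the target sample consists of $\nu$ independent $N(0,\Sigma)$ vectors. The constants $c$ and $m_0$ are chosen last, and constants denoted by $C$ do not depend on them.

\subsection{Moment matching}

Let $t_*=T_{r-1}(1/\eta)$, with $t_*=1$ if $r=1$. Since $\eta$ is not a jump point, \eqref{defr} gives $\alpha<t_*^{-2}$. Fix $a_0\in(\alpha,t_*^{-2})$.

\begin{Lem}\label{lem:mom}
There are finitely supported probability measures $\mu_1$ on $[1-\eta,1+\eta]$ and $\mu_0$ on $\R$, with $\mu_0(\{0\})\geqslant a_0$, whose moments agree up to order $2r-1$. For every $\lambda>0$, the squared Hellinger distance between the laws of $\lambda\xi+N(0,1)$ under $\xi\sim\mu_0$ and $\xi\sim\mu_1$ is at most $C\lambda^{4r}$.
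\end{Lem}

\begin{proof}
Let $V$ be the space of polynomials of degree less than $r$. We first find $\mu_1$ with $r$ atoms such that
\begin{equation}\label{hl}
P(0)^2\leqslant t_*^2\int P^2\,d\mu_1\qquad(P\in V).
\end{equation}
For $r=1$, take the point mass at one. Otherwise, let $\ell_j$ be the Lagrange basis at the nodes $x_j=1-\eta\cos\{j\pi/(r-1)\}$, $0\leqslant j<r$. The sign of $\ell_j(0)$ is $(-1)^j$, which is also the value of $T_{r-1}((1-x)/\eta)$ at $x_j$. Interpolating this polynomial gives $\sum_j|\ell_j(0)|=t_*$. Give $x_j$ the mass $|\ell_j(0)|/t_*$. Then \eqref{hl} follows from $P(0)=\sum_j\ell_j(0)P(x_j)$ and the Cauchy--Schwarz inequality.

Define $\mathcal L(P)=\int P\,d\mu_1-a_0P(0)$ for all polynomials $P$. By \eqref{hl}, $(P,Q)\mapsto\mathcal L(PQ)$ is an inner product on $V$. Let $J$ be the self-adjoint operator on $V$ that represents the form $\mathcal L(xPQ)$. Then $J^i1=x^i$ for $i<r$, and hence $\langle J^l1,1\rangle=\mathcal L(x^l)$ for $l\leqslant2r-1$. The spectral measure of $J$ at the vector $1$ is thus a finitely supported positive measure with these moments. Adding mass $a_0$ at zero gives $\mu_0$.

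The Hellinger bound is trivial for $\lambda>1$. For $\lambda\leqslant1$, translate both measures so that their common mean is zero. The mixture densities relative to $N(0,1)$ are $p_i(x)=\int e^{\lambda\xi x-\lambda^2\xi^2/2}\,d\mu_i(\xi)$. By Jensen's inequality they are bounded below by a positive constant. The Hermite expansion therefore bounds the squared Hellinger distance by
\[
C\int(p_0-p_1)^2\,dN(0,1)=C\sum_{l\geqslant2r}\frac{\lambda^{2l}}{l!}\Big\{\int\xi^l\,d(\mu_0-\mu_1)\Big\}^2\leqslant C\lambda^{4r}.\qedhere
\]
\end{proof}

\subsection{Reduction to two priors}

Each construction for parts (a) and (b) fixes a graph $S$ and a precision matrix shared by all auxiliary domains. The auxiliary data then act only as independent randomization. There are two priors on the target, with joint laws $\PP_1$ and $\PP_0$. Under $\PP_1$, the target graph is $S$ and Conditions \ref{con:graph} and \ref{con:inf} hold. Under $\PP_0$, the target is regular, and $Z=\{e\in S:\Omega_e=0\}$ is random. We write $\TV$ for the total variation distance between the two laws of the data.

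Fix $\epsilon\in(0,1/2)$ so small that
\begin{equation}\label{eps}
a_0-2\epsilon/\beta>\alpha,\qquad(1-\alpha)(1/2-2\epsilon/\beta)>\alpha .
\end{equation}
This is possible because $\alpha<1/3$. In Section \ref{sec:A} we take $a_*=a_0$, and all pairs outside $S$ will be non-edges under $\PP_0$. In Sections \ref{sec:B} and \ref{sec:C} we take $a_*=1/2$. Define the events
\[
\mathcal G=\{|\widehat S\cap S|\geqslant\beta|S|,\ |\widehat S\setminus S|\leqslant\alpha|\widehat S|\},\qquad
\mathcal E=\{|\widehat S\cap Z|<a_*|\widehat S\cap S|-2\epsilon|S|\}.
\]
On $\mathcal G\setminus\mathcal E$, at least a fraction $a_*-2\epsilon/\beta$ of $\widehat S\cap S$ lies in $Z$. In both cases, \eqref{eps} shows that the false discovery proportion under $\PP_0$ then exceeds $\alpha$. Applying safety first under $\PP_1$ and then under $\PP_0$ gives
\begin{equation}\label{red}
\PP_1(|\widehat S\cap S|\geqslant\beta|S|)\leqslant\delta+\PP_1(\mathcal G)\leqslant2\delta+\TV+\PP_0(\mathcal E).
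\end{equation}

Let $\mathcal I$ be the mutual information between $Z$ and the data under $\PP_0$, and let
\[
p_*=\max_{U\subseteq S}\PP_0\{|U\cap Z|<a_*|U|-2\epsilon|S|\}.
\]
If $Z$ and the data were independent, $\mathcal E$ would have probability at most $p_*$. The data processing inequality therefore gives Fano's bound
\begin{equation}\label{fano}
\PP_0(\mathcal E)\leqslant(\mathcal I+\log2)/\log(1/p_*).
\end{equation}
It suffices to make $\TV$ and \eqref{fano} each at most $\delta/2$. To bound $\mathcal I$, we use that it is at most the average Kullback--Leibler divergence from the conditional law of the data, given any variables that determine $Z$, to any fixed law.

\subsection{Perturbing the listed edges}\label{sec:A}

Here we assume that $\theta\leqslant2c\,\nu^{-1/2}m^{-1/(4r)}$ and $s\leqslant\nu$.

Let $s_1=\lceil\epsilon s\rceil$ and $s_2=s+1-s_1$, so that $\epsilon s^2/2\leqslant s_1s_2\leqslant s^2\leqslant m$. Form $B=\lceil m/(s_1s_2)\rceil$ disjoint blocks, each with $s_1$ parent nodes and $s_2$ child nodes. They use at most $8m/(\epsilon s)\leqslant d$ nodes. All other nodes are independent standard normal. On a block, for $\xi\in\R^{s_2\times s_1}$, use the precision matrix
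\[
\Omega(\xi)=\begin{pmatrix}A+\theta^2\xi^\top\xi&\theta\xi^\top\\ \theta\xi&I\end{pmatrix},\qquad A=I+\theta(\mathbf 1\mathbf 1^\top-I).
\]
Equivalently, the parents are $y\sim N(0,A^{-1})$ and the children are $-\theta\xi y+N(0,I)$. In the auxiliary domains, all entries of $\xi$ equal one. In the target, they are independent across entries and blocks, with law $\mu_i$ under $\PP_i$.

Let $S$ consist of the parent--child and parent--parent pairs within blocks. Its maximum degree is $s$. There are between $m$ and $2m$ parent--child pairs, and at most $\epsilon|S|$ parent--parent pairs. Under both priors, all pairs outside $S$ are non-edges and $\|\Omega-I\|_{1,\infty}\leqslant Cs\theta\leqslant Cc$. For small $c$, all the required bounds involving $\kappa$ and $h$ follow. Under $\PP_1$ the entries of $\xi$ are positive, so the graph is exactly $S$. The auxiliary entries on $S$ are at least $\theta$, and
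\[
\|\Omega-\Omega^{(k)}\|_{\max}\leqslant\max(\eta\theta,\,3\eta s\theta^2)=\eta\theta .
\]
Thus Conditions \ref{con:graph} and \ref{con:inf} hold under $\PP_1$.

The parent data $Y\in\R^{\nu\times s_1}$ of a block have the same law under both priors. Condition on them and put $\lambda=\theta\|Y\|$. A child with coefficient vector $\xi_j\in\R^{s_1}$ has data $-\theta Y\xi_j+N(0,I_\nu)$. These data can be generated from $\lambda\xi_j+N(0,I_{s_1})$ by multiplying by $-Y/\|Y\|$ and adding independent $N(0,I-YY^\top/\|Y\|^2)$ noise. Squared Hellinger distance does not increase under this operation and is subadditive over products. Since $s_1\leqslant\nu$, we have $\E\|Y\|^{4r}\leqslant C\nu^{2r}$. Lemma \ref{lem:mom} now gives
\[
\TV^2\leqslant Cm\,\theta^{4r}\,\E\|Y\|^{4r}\leqslant Cm(\nu\theta^2)^{2r}\leqslant Cc^{4r}.
\]

Comparison with the law at $\xi=0$ gives $\mathcal I\leqslant C\nu\theta^2m\leqslant Cc^2m$. For fixed $U\subseteq S$, the number of vanishing parent--child entries in $U$ is binomial, with mean at least $a_0|U|-\epsilon|S|$. Hoeffding's inequality gives $p_*\leqslant e^{-2\epsilon^2m}$. Both $\TV$ and \eqref{fano} are therefore at most $\delta/2$ for small $c$ and large $m_0$.

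\subsection{Cancelling edges through unlisted neighbors}\label{sec:B}

Here we assume that $\theta\leqslant2c\,\nu^{-1}\sqrt{sd/m}$.

Let $S$ be a union of $B=\lceil m/\binom{s+1}2\rceil$ disjoint cliques of size $s+1$. Then $B(s+1)\leqslant4m/s\leqslant d/2$, so there are $d'\geqslant d/2$ spare nodes. Let $\Theta$ be block diagonal, equal to $A=I+\theta(\mathbf 1\mathbf 1^\top-I)$ on each clique and to the identity on the spare nodes. The auxiliary precision matrix is $\Theta$, and so is the target precision matrix under $\PP_1$. Conditions \ref{con:graph} and \ref{con:inf} hold.

Under $\PP_0$, draw independent uniform vectors $v_b\in\{\pm1\}^{s+1}$, $1\leqslant b\leqslant B$. Independently, draw a uniform orthonormal frame $O=(o_1,\ldots,o_B)$ in $\R^{d'}$. Put
\[
t_b=1+\theta v_b^\top A^{-1}v_b,\qquad x_b=\sqrt{\theta/t_b}\,A^{-1/2}v_b,
\]
so that $\|x_b\|_2^2=1-1/t_b\leqslant4s\theta\leqslant4c$. Modify $\Theta^{-1}$ by setting the covariance between clique $b$ and the spare nodes to $A^{-1/2}x_bo_b^\top$. For small $c$ the resulting target is regular. Direct multiplication shows that its precision matrix vanishes between different cliques and has blocks
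\begin{equation}\label{blocks}
\Omega_{bb}=A+\theta v_bv_b^\top,\qquad
\Omega_{b,\mathrm{sp}}=-\sqrt{\theta t_b}\,v_bo_b^\top,\qquad
\Omega_{\mathrm{sp},\mathrm{sp}}=I+\sum_b(t_b-1)o_bo_b^\top ,
\end{equation}
where sp denotes the spare nodes. An edge of $S$ thus vanishes exactly when its endpoints have opposite signs.

For fixed $U\subseteq S$, the quantity $|U|-2|U\cap Z|$ is a centered quadratic form in these signs. Its matrix has squared Frobenius norm at most $|S|$ and spectral norm at most $s$. The Hanson--Wright inequality \citep{rv13} bounds its tail at $t$ by $2\exp\{-C^{-1}\min(t^2/|S|,t/s)\}$. Taking $t=4\epsilon|S|$ gives
\begin{equation}\label{pstar}
p_*\leqslant2\exp\{-m/(Cs)\},\qquad\text{where } m/s\geqslant s\vee\sqrt{m_0}.
\end{equation}

We next compute the second moment of the likelihood ratio. For symmetric $G,G'$ of spectral norm less than one, the likelihood ratios of $N(0,I+G)$ and $N(0,I+G')$ with respect to $N(0,I)$ have inner product $\det(I-GG')^{-1/2}$. Apply this after whitening by $\Theta^{1/2}$, with two independent draws $(v,O)$ and $(v',O')$. The matrix $GG'$ has two diagonal blocks, one on the cliques and one on the spare nodes. Each contributes the determinant $\det(I_B-\Lambda Q)$, where
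\[
\Lambda=\operatorname{diag}(x_b^\top x_b'),\qquad Q=O^\top O',\qquad\|\Lambda\|\leqslant1/2 .
\]
The $\chi^2$-divergence of the data law under $\PP_0$ from that under $\PP_1$ therefore satisfies
\begin{equation}\label{chi}
1+\chi^2=\E\det(I-\Lambda Q)^{-\nu}.
\end{equation}

The matrix $Q$ is distributed as a $B\times B$ corner of a Haar matrix in $SO(d')$. We use the logarithmic Sobolev inequality on this group \citep[Chapter 5]{meckes} in the following form: if $\varphi$ is $\ell$-Lipschitz in the Frobenius norm, then
\[
\E e^{t(\varphi-\E\varphi)}\leqslant e^{Ct^2\ell^2/d'}\qquad\text{for all real } t.
\]
Fix $\Lambda$ and let $\varphi=-\log\det(I-\Lambda Q)$. On the convex set $\|Q\|\leqslant1$, its gradient has Frobenius norm at most $2\|\Lambda\|_F$. The law of $Q$ is invariant under sign changes of its rows, and the determinant is multilinear in the rows. Hence $\E e^{-\varphi}=1$. Taking $t=-1$ gives $\E\varphi\leqslant C\|\Lambda\|_F^2/d$. Taking $t=\nu$ then gives
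\begin{equation}\label{haar}
\E\{\det(I-\Lambda Q)^{-\nu}\mid\Lambda\}\leqslant\exp(C\nu^2\|\Lambda\|_F^2/d).
\end{equation}

Now $|\Lambda_{bb}|\leqslant\theta|v_b^\top A^{-1}v_b'|$. The variables $v_b^\top A^{-1}v_b'$ are independent and sub-Gaussian with variance proxy $8s$. Since $B\nu^2\theta^2s/d\leqslant16c^2$, we conclude for small $c$ that
\[
1+\chi^2\leqslant(1-C\nu^2\theta^2s/d)^{-B/2}\leqslant e^{Cc^2}.
\]
Thus $\TV\leqslant\delta/2$ for small $c$.

Finally, \eqref{haar} with $v'=v$ bounds $1+\chi^2$ for the conditional law of the data given $v$. The Kullback--Leibler divergence is at most $\log(1+\chi^2)$, so
\[
\mathcal I\leqslant C\nu^2B(s\theta)^2/d\leqslant Cc^2s\leqslant Cc^2m/s .
\]
By \eqref{pstar}, the bound \eqref{fano} is at most $\delta/2$ for small $c$ and large $m_0$.

\subsection{A sparse version}\label{sec:C}

Here we assume that $\theta\leqslant2c/\nu$. We use the construction of Section \ref{sec:B} with a different law for $O$. Fix $B$ disjoint groups of $s+1$ spare nodes, and assign them to the cliques by a uniform permutation. Let $o_b$ have independent uniform entries $\pm(s+1)^{-1/2}$ on its group and vanish elsewhere. By \eqref{blocks}, the target has degree at most $2s+1$, and $\|\Omega\|_{1,\infty}\leqslant1+C\sqrt{s\theta}\leqslant\kappa$. Formulas \eqref{pstar} and \eqref{chi} still hold.

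The matrix $Q$ is now supported on the entries $(b,\pi(b))$ of a uniform permutation $\pi$. Given $\pi$, the variables $\omega_b=\Lambda_{bb}Q_{b\pi(b)}$ are independent, symmetric and bounded by $1/2$. Each is a product of sub-Gaussian variables with norms at most $C\theta\sqrt s$ and $C/\sqrt s$, so its sub-exponential norm is at most $C\theta$. Moreover,
\[
\det(I-\Lambda Q)=\prod_{\text{cycles }\mathcal C\text{ of }\pi}\Big(1-\prod_{b\in\mathcal C}\omega_b\Big).
\]
For $|x|\leqslant1/2$, Taylor's formula gives $(1-x)^{-\nu}\leqslant1+\nu x+4\nu^2x^2e^{2\nu|x|}$. The product along a cycle of length $l$ is symmetric, with modulus at most $2^{1-l}|\omega_b|$ for any $b$ in the cycle. For small $c$, that cycle therefore contributes to \eqref{chi} a factor with conditional expectation at most $1+\epsilon_l$, where $\epsilon_l=C4^{-l}\nu^2\theta^2$.

Let $N_l$ be the number of $l$-cycles of $\pi$. Counting choices of disjoint cycles gives $\E\prod_l\binom{N_l}{j_l}\leqslant\prod_l(l^{j_l}j_l!)^{-1}$ for all nonnegative integers $j_l$. Hence
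\[
1+\chi^2\leqslant\E\prod_l(1+\epsilon_l)^{N_l}\leqslant\exp\Big(\sum_l\epsilon_l/l\Big)\leqslant e^{Cc^2}.
\]
Given $(v,O)$, the Kullback--Leibler divergence to the data law under $\PP_1$ is $(\nu/2)\sum_b\log t_b$. It follows that $\mathcal I\leqslant2\nu Bs\theta\leqslant Ccm/s$. Again, $\TV$ and \eqref{fano} are at most $\delta/2$ for small $c$ and large $m_0$.

\subsection{Conclusion of the proof}

For (a), use Section \ref{sec:B} if $\theta\leqslant2c\nu^{-1}\sqrt{sd/m}$. For (b), use Section \ref{sec:C} if $\theta\leqslant2c/\nu$. In the remaining case of either part,
\[
2c/\nu<\theta\leqslant2c\,\nu^{-1/2}m^{-1/(4r)} .
\]
Then $s\leqslant c/\theta<\nu$, so Section \ref{sec:A} applies, and its targets satisfy the restrictions in (b). In all cases, \eqref{red} is at most $3\delta$. Some model in the support of the prior under $\PP_1$ then satisfies the same bound.

For (c), take $\Theta$ from Section \ref{sec:B}. Add one edge of weight $\theta$, chosen uniformly among $\lfloor d/4\rfloor$ disjoint pairs of spare nodes, and use the resulting matrix in every domain. Conditions \ref{con:graph} and \ref{con:inf} hold. Each of these models is within Kullback--Leibler divergence $C\theta^2(\nu+\sum_k\nu_k)\leqslant Cc^2\log d$ of the model with no added edge. By Fano's inequality, the average probability of exact recovery is at most $(Cc^2\log d+\log2)/\log\lfloor d/4\rfloor$. Since $d\geqslant m/s\geqslant\sqrt{m_0}$, this is at most $3\delta$ for small $c$ and large $m_0$. \qed

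\end{document}
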